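# PARAMETRIC CONSISTENCY OF RUNGE-KUTTA APPROXIMATIONS TO OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schwartz and Polak showed that a class of explicit Runge-Kutta methods with positive weights yields consistent approximations to minimax optimal control problems with control and endpoint constraints. Their result concerns convergent sequences of controls. This paper strengthens it to a uniform estimate for continuous families of controls. We assume that the dynamics and their first derivatives are Lipschitz continuous, that the endpoint functions have locally Lipschitz gradients, and that controls and initial states range over compact convex sets. For every explicit or implicit method of order at least one whose control samples carry nonnegative weights, each compact $d$-dimensional family of controls is tracked by a continuous family of $N$-step discrete controls, and conversely, with trajectory error $O(\min\{(d+1)/N,\,N^{-1/2}\})$. The sign condition is necessary, and for positive weights the bound is optimal in both $d$ and $N$.

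Consequently, the sublevel sets of the two problems have the same homology in degree $d$, up to a shift of level of this size. Min-max values that exceed their boundary data and depend continuously on the constraint level are limits of exact discrete stationary values. A discrete local minimizer either has depth $O(1/N)$ or satisfies the Maximum Principle to within $O(N^{-1/2})$. Finally, under a Slater condition, consistency in the original sense holds for weights of any sign.

**Key words.** optimal control, consistent approximations, Runge-Kutta integration, sublevel sets, min-max values, spurious local minimizers

**AMS subject classifications.** 49M25, 49J45, 49J35, 65L06

## 1. INTRODUCTION

A common way to solve an optimal control problem is to replace the differential equation by a Runge-Kutta (RK) recursion and apply a descent algorithm to the resulting nonlinear program. One then needs to know which features of this program belong to the original problem and which were produced by the discretization.

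Polak's theory of consistent approximations [14] gives a first answer: limits of discrete global minimizers are global minimizers, and limits of discrete stationary points are stationary. Schwartz and Polak [17, Cor. 5.10] established this property for explicit RK methods with positive weights, under further conditions on the Butcher array that depend on how the controls are represented. Royset [15] has developed a version of the theory, with rates, for finite dimensional composite problems. Higher order error estimates are known near regular solutions satisfying a coercivity condition [6,10], and for certain control-affine systems [18]. For general nonconvex dynamics, Sandberg [16] showed that each single trajectory lies within $O(1/N)$ of an $N$-step Euler trajectory, improving the half order estimate in [9].

These results compare the two problems one point at a time, or near one solution. They do not say whether a saddle value of the original problem is visible in its approximations. Discretization can also create strict local minimizers (see, e.g., [3]), and these results do not bound their depth. Both questions require the continuous approximation of paths, and of higher dimensional families, of controls. When the dynamics are nonlinear in the control, averaging over a step is continuous but inaccurate, while chattering on the grid is accurate but discontinuous. Continuous relaxation theorems such as [8] are free to move the switching times, which a fixed grid forbids. Results on min-max levels under $\Gamma$-convergence, such as [12], are qualitative.

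In this paper we introduce *parametric consistency*, which requires continuous families of controls to be approximable, in both directions, with prescribed boundary data. We consider the problems of [17] with initial states in a compact convex set. Our main result, Theorem 4.6, states that an RK method of order at least one is parametrically consistent for all these problems if and only if its control samples carry nonnegative weights. The error for $d$-dimensional families is at most a constant times
$$\min\{(d+1)/N,\;N^{-1/2}\},$$
and for positive weights this cannot be improved. For $d=0$ the estimate is essentially that of [16]. To our knowledge, the estimates for $d\ge1$, their optimality, and their consequences for the discrete problems are new. We also show, under the Slater condition of [17], that consistency in the original sense holds for every RK method of order at least one, whatever the signs of its weights.

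Section 2 defines the two notions of consistency and derives the consequences of the new one. Section 3 states the optimal control problem. Section 4 constructs the approximating problems and proves the main theorem. Section 5 treats optimality functions, stationary points and local minimizers. Section 6 gives the lower bounds.

## 2. CONSISTENT APPROXIMATIONS

Let $\mathbf H$ be a subset of a normed space $\mathcal H$. For $N\ge N_0$, let $\bar{\mathbf H}_N$ be a subset of a Euclidean space that is embedded in $\mathcal H$ by a linear map $\Lambda_N$. Consider the problems
$$\mathbf P\qquad \min_{\eta\in\mathbf H}\{\psi_o(\eta)\mid\psi_c(\eta)\le0\},\tag{2.1a}$$
$$\mathbf P_N\qquad \min_{\bar\eta\in\bar{\mathbf H}_N}\{\psi_{o,N}(\bar\eta)\mid\psi_{c,N}(\bar\eta)\le0\}.\tag{2.1b}$$
Let $\theta$ and $\theta_N$ be optimality functions for them, that is, nonpositive upper semicontinuous functions that vanish at local minimizers. Their zeros are called stationary points.

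**Definition 2.1** [14,17]. The pairs $(\mathbf P_N,\theta_N)$ are *consistent approximations* to $(\mathbf P,\theta)$ if the following hold.

*(a)* For each feasible $\eta$ there are $\bar\eta_N$, feasible for large $N$, with $\Lambda_N\bar\eta_N\to\eta$ and $\limsup\psi_{o,N}(\bar\eta_N)\le\psi_o(\eta)$.

*(b)* If the $\bar\eta_N$ are feasible and $\Lambda_N\bar\eta_N\to\eta$ along a subsequence, then $\eta$ is feasible and, along that subsequence, $\liminf\psi_{o,N}(\bar\eta_N)\ge\psi_o(\eta)$ and $\limsup\theta_N(\bar\eta_N)\le\theta(\eta)$. □

In optimal control the objective and the constraint depend on the control through the trajectory. Accordingly, suppose that $X:\mathbf H\to E$ and $X_N:\bar{\mathbf H}_N\to E$ are continuous maps into a normed space, and that
$$(\psi_o,\psi_c)=\zeta\circ X,\qquad(\psi_{o,N},\psi_{c,N})=\zeta\circ X_N,$$
where both components of $\zeta$ have Lipschitz constant $L_\zeta$ on a set containing the ranges of $X$ and of all the $X_N$. For maps $\gamma$ into $\mathbf H$ and $\bar\gamma$ into $\bar{\mathbf H}_N$, both defined on a set $Q$, let
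$$\rho_Q(\gamma,\bar\gamma)\triangleq\sup_{z\in Q}\|X(\gamma(z))-X_N(\bar\gamma(z))\|,\qquad\rho_\emptyset\triangleq0.$$
For a compact metric space $P$, we write $\dim P\le d$ if every open cover has a finite open refinement in which no point lies in more than $d+1$ sets. We allow $d=\infty$.

**Definition 2.2.** Let $\varepsilon_{N,d}$ be nondecreasing in $d$ and tend to zero as $N\to\infty$. The problems $\mathbf P_N$ are *parametrically consistent* with $\mathbf P$, with modulus $\varepsilon_{N,d}$, if there is a $\kappa\ge1$ such that the following hold for all $N\ge N_0$, all $d$, all compact metric spaces $P$ with $\dim P\le d$, and all closed, possibly empty, $Q\subset P$.

*(a)* Given continuous maps $\gamma:P\to\mathbf H$ and $\bar\gamma:Q\to\bar{\mathbf H}_N$, the map $\bar\gamma$ has a continuous extension to $P$ with
$$\rho_P(\gamma,\bar\gamma)\le\kappa\,[\rho_Q(\gamma,\bar\gamma)+\varepsilon_{N,d}].\tag{2.2}$$

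*(b)* Given continuous maps $\bar\gamma:P\to\bar{\mathbf H}_N$ and $\gamma:Q\to\mathbf H$, the map $\gamma$ has a continuous extension to $P$ that satisfies (2.2). □

**Sublevel Sets and Min-Max Values.** For $c=(c_1,c_2)\in\mathbb R^2$, let
$$S(c)\triangleq\{\eta\in\mathbf H\mid\psi_o(\eta)\le c_1,\ \psi_c(\eta)\le c_2\},$$
and define $S_N(c)$ likewise. Write $c+\alpha=(c_1+\alpha,c_2+\alpha)$, and let $\mathrm H_d$ denote singular homology with integer coefficients. Following [5], we say that the sublevel sets are *$\alpha$-interleaved in degree $d$* if there are homomorphisms
$$\Phi_c:\mathrm H_d(S(c))\to\mathrm H_d(S_N(c+\alpha)),\qquad\Phi'_c:\mathrm H_d(S_N(c))\to\mathrm H_d(S(c+\alpha)),\qquad c\in\mathbb R^2,$$
that commute with the maps induced by inclusion, and such that $\Phi'_{c+\alpha}\Phi_c$ and $\Phi_{c+\alpha}\Phi'_c$ are induced by inclusion. In that case, any component or hole that survives a rise of $2\alpha$ in the level in one problem has a counterpart in the other.

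Next, given $P$, $Q$ and a continuous $\gamma_0:Q\to\mathbf H$, let
$$v(\tau)\triangleq\inf\Big\{\max_P\psi_o\circ\gamma\ \Big|\ \gamma\in C(P,\mathbf H),\ \gamma|_Q=\gamma_0,\ \psi_c\circ\gamma\le\tau\Big\},\tag{2.3}$$
with $\inf\emptyset=\infty$. If $P$ is a point and $Q=\emptyset$, then $v(0)$ is the optimal value. If $P=[0,1]$ and $Q=\{0,1\}$, it is a mountain pass value. Under Definition 2.2*(a)* there is a continuous $\bar\gamma_0:Q\to\bar{\mathbf H}_N$ with $\rho_Q(\gamma_0,\bar\gamma_0)\le\kappa\varepsilon_{N,d}$. Fix any such map, and let $v_N$ be the value (2.3) for $\mathbf P_N$, with boundary data $\bar\gamma_0$ and $\tau=0$.

**Theorem 2.3.** Suppose that the $\mathbf P_N$ are parametrically consistent with $\mathbf P$, and let $\alpha\triangleq L_\zeta(\kappa^2+\kappa)\varepsilon_{N,d+1}$.

*(a)* For $d<\infty$, the sublevel sets are $\alpha$-interleaved in degree $d$.

*(b)* If $\dim P\le d$, then $v(\alpha)-\alpha\le v_N\le v(-\alpha)+\alpha$.

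*Proof.* *(a)* We use two consequences of CW approximation and of the compact support of singular chains [11]. First, every class in $\mathrm H_d(S)$ has the form $\gamma_*\mathfrak z$, where $\gamma:P\to S$ is continuous, $P$ is a finite complex of dimension at most $d$, and $\mathfrak z\in\mathrm H_d(P)$. Second, if $(P_1,\gamma_1,\mathfrak z_1)$ and $(P_2,\gamma_2,\mathfrak z_2)$ give the same class, then $\gamma_1\sqcup\gamma_2$ extends, as a map into $S$, to a finite complex $P'\supset P_1\sqcup P_2$ of dimension at most $d+1$ in which $\mathfrak z_1=\mathfrak z_2$.

Call $\gamma$ and $\bar\gamma$ *partners* if $\rho_P(\gamma,\bar\gamma)\le\kappa\varepsilon_{N,d+1}$. By Definition 2.2 with $Q=\emptyset$, a map of either kind has a partner. Set $\Phi_c(\gamma_*\mathfrak z)\triangleq\bar\gamma_*\mathfrak z$, where $\bar\gamma$ is a partner of $\gamma$.

To see that this is well defined, take two representations of a class, with partners $\bar\gamma_1$ and $\bar\gamma_2$. Apply Definition 2.2*(a)* to $P'$ and $Q=P_1\sqcup P_2$. It extends $\bar\gamma_1\sqcup\bar\gamma_2$ to a map $P'\to S_N(c+\alpha)$, so $\bar\gamma_{1*}\mathfrak z_1=\bar\gamma_{2*}\mathfrak z_2$. Taking disjoint unions shows that $\Phi_c$ is additive, and it clearly commutes with inclusions. Define $\Phi'_c$ in the same way, using Definition 2.2*(b)*. Since the partner relation is symmetric, both composites are induced by inclusion.

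*(b)* By (2.2), each map admissible for $v(-\alpha)$ yields one admissible for $v_N$, and each map admissible for $v_N$ yields one admissible for $v(\alpha)$. In both cases the maximum of the objective rises by at most $\alpha$. □

## 3. PROBLEM DEFINITION

Let $U\subset\mathbb R^m$ be nonempty, compact and convex, and let $\Xi\subset\mathbb R^n$ be nonempty, closed and convex. (In [17], $\Xi=\mathbb R^n$.) Let $\mathbf H$ be the set of pairs $\eta=(\xi,u)$ in the Hilbert space $\mathcal H=\mathbb R^n\times L_2^m[0,1]$ with $\xi\in\Xi$ and $u(t)\in U$ a.e. We denote by $x^\eta$ the solution of
$$\dot x(t)=h(x(t),u(t)),\quad t\in[0,1],\qquad x(0)=\xi.\tag{3.1}$$
Let $\mathbf q$ be the union of two disjoint, nonempty finite sets $\mathbf q_o$ and $\mathbf q_c$, and let $f^\nu(\eta)\triangleq\zeta^\nu(\xi,x^\eta(1))$ for $\nu\in\mathbf q$. The problem is
$$\mathbf{CP}\qquad\min_{\eta\in\mathbf H}\{\psi_o(\eta)\mid\psi_c(\eta)\le0\},\qquad\psi_o\triangleq\max_{\nu\in\mathbf q_o}f^\nu,\quad\psi_c\triangleq\max_{\nu\in\mathbf q_c}f^\nu.\tag{3.2}$$
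Problems without endpoint constraints are included by taking $\psi_c\equiv-1$. The following assumption is in force throughout.

**Assumption 3.1.** *(a)* The function $h$ is continuously differentiable, and $h$, $h_x$, $h_u$ have Lipschitz constant $L$ on $\mathbb R^n\times B$, where $B$ is an open ball containing $U$. *(b)* Each $\zeta^\nu$ is differentiable, with a gradient that is Lipschitz continuous on bounded sets. □

The next assumption, which is [17, Assumption 4.9], is used only in Theorem 5.1.

**Assumption 3.2.** Every feasible $\eta$ is a limit of points of $\mathbf H$ at which $\psi_c<0$. □

**Derivatives.** For $\eta,\eta'\in\mathbf H$, let $y$ solve
$$\dot y=h_x(x^\eta,u)\,y+h_u(x^\eta,u)(u'-u),\qquad y(0)=\xi'-\xi.\tag{3.3}$$
We call (3.1) and (3.3) together, with control $(u,u')$, the *extended system*. Let $p^\nu$ solve $\dot p=-h_x(x^\eta,u)^Tp$ with $p(1)=\nabla_x\zeta^\nu(\xi,x^\eta(1))$. It is standard (see [17, Thm. 3.2]) that
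$$Df^\nu(\eta;\eta'-\eta)=\zeta^\nu_\xi\,y(0)+\zeta^\nu_x\,y(1)=\langle\nabla f^\nu(\eta),\eta'-\eta\rangle,\tag{3.4a}$$
$$\nabla_\xi f^\nu(\eta)=\nabla_\xi\zeta^\nu+p^\nu(0),\qquad\nabla_uf^\nu(\eta)(t)=h_u(x^\eta(t),u(t))^Tp^\nu(t).\tag{3.4b}$$

**Optimality Conditions.** Fix $\sigma>0$, and define the nonpositive numbers
$$\omega^\nu(\eta)\triangleq\begin{cases}f^\nu(\eta)-\psi_o(\eta)-\sigma\psi_c(\eta)_+,&\nu\in\mathbf q_o,\\ f^\nu(\eta)-\psi_c(\eta)_+,&\nu\in\mathbf q_c.\end{cases}\tag{3.5}$$
The optimality function of [17] is
$$\theta(\eta)\triangleq\min_{\eta'\in\mathbf H}\Big[\max_{\nu\in\mathbf q}\{\omega^\nu(\eta)+Df^\nu(\eta;\eta'-\eta)\}+\tfrac12\|\eta'-\eta\|^2\Big].\tag{3.6}$$
For bounded $\Xi$ we also use
$$\Theta(\eta)\triangleq\inf_{\eta'\in\mathbf H}\max_{\nu\in\mathbf q}\{\omega^\nu(\eta)+G^\nu(\eta,\eta')\},\tag{3.7a}$$
$$G^\nu(\eta,\eta')\triangleq\langle\nabla_\xi f^\nu(\eta),\xi'-\xi\rangle+\int_0^1\langle p^\nu,\,h(x^\eta,u')-h(x^\eta,u)\rangle\,dt.\tag{3.7b}$$
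By Lyapunov's convexity theorem, the vectors $(G^\nu(\eta,\eta'))_{\nu\in\mathbf q}$, $\eta'\in\mathbf H$, form a convex set. The minimax theorem therefore shows that $\Theta(\eta)\ge-\delta$ exactly when some probability vector $\mu$ satisfies $\sum_\nu\mu^\nu(\omega^\nu+G^\nu)\ge-\delta$ for all $\eta'$. For feasible $\eta$ and $\delta=0$, this is the Pontryagin Maximum Principle, with transversality and complementary slackness. Thus $-\Theta$ measures the violation of that principle.

## 4. APPROXIMATING PROBLEMS

**Definition of the Approximating Problems.** Let $\Delta=1/N$ and $t_k=k\Delta$. Consider an $s$-stage RK method, explicit or implicit, with coefficients $a_{il}$ and $b_i$. On step $k$ it uses $r$ control samples $u_k^1,\dots,u_k^r\in U$, and stage $i$ uses the sample with a prescribed index $j(i)$. In [17], two stages share a sample when their nodes coincide; we allow any assignment.

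For $\bar\eta=(\xi,\bar u)\in\bar{\mathbf H}_N\triangleq\Xi\times U^{rN}$, set $\bar x_0=\xi$ and
$$K_{k,i}=h\Big(\bar x_k+\Delta\sum_{l=1}^sa_{il}K_{k,l},\;u_k^{j(i)}\Big),\qquad\bar x_{k+1}=\bar x_k+\Delta\sum_{i=1}^sb_iK_{k,i}.\tag{4.1}$$
Let $\bar x^{\bar\eta}$ be the piecewise linear interpolant of the $\bar x_k$. The problem $\mathbf{CP}_N$ is (3.2) with $\bar{\mathbf H}_N$ in place of $\mathbf H$ and $f_N^\nu(\bar\eta)\triangleq\zeta^\nu(\xi,\bar x_N)$ in place of $f^\nu$. The *weight* of the $j$-th sample is
$$\beta_j\triangleq\sum_{i:\,j(i)=j}b_i.$$
The following assumption is also in force throughout.

**Assumption 4.1.** The method has order at least one, i.e., $\sum_ib_i=1$, and $N\ge N_0\triangleq\max\{1,\,2L\max_i\sum_l|a_{il}|\}$. □

We say that a control $u$ *reproduces* $\bar u$ if
$$\int_{t_k}^{t_{k+1}}g(u(t))\,dt=\Delta\sum_{j=1}^r\beta_j\,g(u_k^j)\quad\text{for all $k$ and all continuous $g$}.\tag{4.2}$$
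This occurs in two cases of interest. First, if the samples within each step are equal, then the corresponding step function reproduces them. Second, suppose that all $\beta_j\ge0$. Divide each step into consecutive intervals of lengths $\beta_1\Delta,\dots,\beta_r\Delta$, and call those of positive length *slots*. The function $u$ that equals $u_k^j$ on the $j$-th interval of step $k$ reproduces $\bar u$, and we write $\iota\bar\eta\triangleq(\xi,u)\in\mathbf H$. For positive weights, this is representation **R2** of [17].

From now on, $\kappa$ denotes a constant that may change from line to line. It never depends on $N$, on $d$, or on the controls or families of controls considered. The next lemma is proved in the Appendix.

**Lemma 4.2.** Equations (4.1) have a unique solution, which is continuously differentiable in $\bar\eta$. For initial states in a bounded set, the solutions are bounded uniformly in $N$, and the following hold.

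*(i)* $\|\bar x^{\bar\eta}-\bar x^{\bar\eta'}\|_\infty\le\kappa\big(\|\xi-\xi'\|+\Delta\sum_{k,j}\|u_k^j-u_k'^{\,j}\|\big)$.

*(ii)* If $u$ reproduces $\bar u$, then $\|\bar x^{(\xi,\bar u)}-x^{(\xi,u)}\|_\infty\le\kappa\Delta$.

*(iii)* Both estimates hold for the extended system. The $y$-component of its RK solution is the derivative of $\bar x^{\bar\eta}$ in the direction $\bar\eta'-\bar\eta$. □

**Continuous Rounding.** When $P$ is a point, the next lemma is a theorem of Bárány and Grinberg [4], whose proof we include. The idea of patching selections on consecutive intervals, with lengths given by a partition of unity, comes from Antosiewicz and Cellina [2].

**Lemma 4.3.** Let $P$ be a compact metric space with $\dim P\le d<\infty$. Let $g_1,\dots,g_M:P\times U\to\mathbb R^n$ be continuous, with $\|g_i\|\le\delta$ and $0\in\operatorname{co}g_i(z,U)$ for all $i$ and $z$. Then there are continuous maps $w_1,\dots,w_M:P\to U$ such that
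$$\Big\|\sum_{i=1}^lg_i(z,w_i(z))\Big\|\le(4n+2)(d+1)\,\delta,\qquad z\in P,\ l\le M.\tag{4.3}$$

*Proof.* We may assume $\delta>0$. First fix $z$. For each $i$, choose a finitely supported probability measure on $U$ under which $g_i(z,\cdot)$ has mean zero. We modify these measures in stages $l=1,\dots,M$. At stage $l$, consider all tuples $(\mu_1,\dots,\mu_l)$ of probability measures that are carried by the current supports and satisfy
$$\sum_{i\le l}\int g_i(z,\cdot)\,d\mu_i=0.$$
They form a polytope, which contains the current tuple. Replace that tuple by a vertex. The polytope is defined by nonnegativity and $l+n$ equations, so a vertex has at most $l+n$ nonzero entries. Hence all but at most $n$ of $\mu_1,\dots,\mu_l$ are point masses.

After stage $M$, choose $w_i$ in the support of $\mu_i$. Supports only shrink, so comparison with the measures of stage $l$ gives $\|\sum_{i\le l}g_i(z,w_i)\|\le2n\delta$ for every $l$. The sum over any run of consecutive indices therefore has norm at most $4n\delta$.

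Now cover $P$ by nonempty open sets $O_1,\dots,O_A$, with no point in more than $d+1$ of them, such that
$$\|g_i(z,w)-g_i(z',w)\|\le\delta/M\qquad\text{for all } z,z'\in O_a,\ w\in U,\ i\le M.$$
Apply the first part at one point of each $O_a$ to obtain $w_1^a,\dots,w_M^a$. Let $\{\chi_a\}$ be a subordinate partition of unity. Divide $[0,M]$ into consecutive intervals $T_1(z),\dots,T_A(z)$ of lengths $M\chi_a(z)$, and put
$$w_i(z)\triangleq\sum_{a=1}^A\big|T_a(z)\cap[i-1,i]\big|\;w_i^a.$$
These maps are continuous, and they take values in $U$ by convexity.

At most $d+1$ of the $T_a(z)$ have positive length. So at most $d$ of the intervals $[i-1,i]$ fail to lie in a single $T_a(z)$, and each such index contributes at most $\delta$ to (4.3). The other indices $i\le l$ form at most $d+1$ runs. On each run, $w_i(z)=w_i^a$ for one $a$ with $z\in O_a$, so the run contributes at most $(4n+1)\delta$. This proves (4.3). □

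**Approximation of Families of Trajectories.** In the next two lemmas, $\Xi$ is bounded and all $\beta_j\ge0$. Let
$$\varepsilon_{N,d}\triangleq\min\{(d+1)/N,\;N^{-1/2}\}.\tag{4.4}$$
Let $F(x)\triangleq\operatorname{co}h(x,U)$, and let $\mathbf X$ be the set of *relaxed trajectories*, with the uniform metric. These are the absolutely continuous solutions of $\dot x\in F(x)$, $x(0)\in\Xi$. By the Bellman-Gronwall lemma they take values in a fixed closed ball $B_0$. Let $V$ be a bound for $\|h\|$ on $B_0\times U$.

**Lemma 4.4.** Let $P$ be a compact metric space with $\dim P\le d\le\infty$, and let $z\mapsto x_z$ be a continuous map from $P$ to $\mathbf X$. Then there is a continuous $\bar\gamma:P\to\bar{\mathbf H}_N$ with $\|\bar x^{\bar\gamma(z)}-x_z\|_\infty\le\kappa\varepsilon_{N,d}$ for all $z$.

*Proof.* For $x\in\mathbf X$ and a control $u$, define the residual
$$R(t)\triangleq x(0)+\int_0^th(x(t'),u(t'))\,dt'-x(t).$$
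Then $\|\dot R\|\le2V$ and $\|x^{(x(0),u)}-x\|_\infty\le e^L\|R\|_\infty$. By Lemma 4.2*(ii)*, it suffices to find controls that are constant on the slots, depend continuously on $z$, and give $\|R\|_\infty\le\kappa\varepsilon_{N,d}$ for $x=x_z$. Samples of weight zero are set to a fixed point of $U$.

For an interval $J=[t_J,t_J']$, let $m_J(x)$ be the point of $F(x(t_J))$ nearest to $(x(t'_J)-x(t_J))/|J|$. It depends continuously on $x$. Since $F$ has convex values and is $L$-Lipschitz in the Hausdorff metric, the two points are at most $LV|J|$ apart. Hence
$$\Big\|R(t'_J)-R(t_J)-\int_J[h(x(t_J),u(t))-m_J(x)]\,dt\Big\|\le2LV|J|^2.\tag{4.5}$$
We give one construction for each term in (4.4).

*(i)* Let $d<\infty$, and let $I_1,\dots,I_M$ be the slots in their natural order. Apply Lemma 4.3, with $\delta=2V\Delta$, to
$$g_i(z,w)=|I_i|\,[h(x_z(t_{I_i}),w)-m_{I_i}(x_z)],$$
and take $u=w_i(z)$ on $I_i$. Summing (4.5) over the first $l$ slots gives
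$$\|R(t'_{I_l})\|\le2V(4n+2)(d+1)\Delta+2LV\Delta.$$
Within a slot, $R$ changes by at most $2V\Delta$. Thus $\|R\|_\infty\le\kappa(d+1)\Delta$.

*(ii)* Group the steps into blocks of $\lceil\sqrt N\rceil$ consecutive steps, the last block possibly being shorter. (This is the usual device behind half order estimates; cf. [9].) There are at most $2\sqrt N$ blocks, each of length at most $2/\sqrt N$. The set
$$Y\triangleq\{(y,y')\mid y\in B_0,\ y'\in F(y)\}\subset\mathbb R^{2n}$$
is compact, and $\dim Y\le2n$. For each block $J$, apply Lemma 4.3 with parameter space $Y$ to the functions
$$g_i((y,y'),w)=|I_i|\,[h(y,w)-y'],\qquad I_i\subset J.$$
Take $u=w_i(x_z(t_J),m_J(x_z))$ on $I_i\subset J$. This control depends continuously on $z$. By (4.3) and (4.5), the increment of $R$ over a whole block has norm at most
$$2V(4n+2)(2n+1)\Delta+8LV\Delta.$$
Within a block, $R$ changes by at most $4V/\sqrt N$. Summing over the blocks gives $\|R\|_\infty\le\kappa N^{-1/2}$, whatever the dimension of $P$. □

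It remains to impose boundary data. Linear interpolation between two controls will not do, because it can move the trajectory far even when their own trajectories are close. We switch from one control to the other in time instead.

**Lemma 4.5.** Let $Z$ be either $\mathbf H$ or $\bar{\mathbf H}_N$, and let $X_Z$ be the corresponding trajectory map. Let $Q$ be a closed subset of a compact metric space $P$. Suppose that $\gamma_1:P\to Z$ and $\gamma_0:Q\to Z$ are continuous, and that $\|X_Z\gamma_0-X_Z\gamma_1\|_\infty\le\delta$ on $Q$. Then $\gamma_0$ has a continuous extension $\gamma:P\to Z$ with $\|X_Z\gamma-X_Z\gamma_1\|_\infty\le\kappa(\delta+\Delta)$ on $P$.

*Proof.* For $\eta,\eta'\in\mathbf H$ and $\lambda\in[0,1]$, let $u_\lambda$ equal $u'$ on $[0,\lambda)$ and $u$ on $[\lambda,1]$, and put
$$\Sigma_\lambda(\eta,\eta')\triangleq((1-\lambda)\xi+\lambda\xi',\,u_\lambda).\tag{4.6}$$
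This map is jointly continuous, and it joins $\eta$ to $\eta'$. The trajectory of $(\xi',u_\lambda)$ equals $x^{\eta'}$ up to time $\lambda$, and afterwards solves the same equation as $x^\eta$. Allowing also for the change of initial state, we obtain
$$\|x^{\Sigma_\lambda(\eta,\eta')}-x^\eta\|_\infty\le2e^L\|x^{\eta'}-x^\eta\|_\infty.\tag{4.7}$$
For $\bar\eta,\bar\eta'\in\bar{\mathbf H}_N$, define $\Sigma_\lambda(\bar\eta,\bar\eta')$ by averaging the control of $\Sigma_\lambda(\iota\bar\eta,\iota\bar\eta')$ over each slot, and by interpolating linearly the initial states and the samples of weight zero. Averaging alters the control on at most one slot. By Lemma 4.2*(ii)*, the discrete trajectories therefore satisfy (4.7) with an additional term $\kappa\Delta$.

Dugundji's theorem [7] states that a continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously to the whole space, with values in that convex set. Let $\tilde\gamma:P\to Z$ be such an extension of $\gamma_0$. The set $O$ on which $\|X_Z\tilde\gamma-X_Z\gamma_1\|_\infty<\delta+\Delta$ is open and contains $Q$. Choose a continuous $\lambda:P\to[0,1]$ that equals 1 on $Q$ and 0 outside $O$. Then $\gamma(z)\triangleq\Sigma_{\lambda(z)}(\gamma_1(z),\tilde\gamma(z))$ has the required properties. □

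**Parametric Consistency.** We now apply Definition 2.2 with $E=C([0,1];\mathbb R^n)$, $X(\eta)=x^\eta$ and $X_N(\bar\eta)=\bar x^{\bar\eta}$.

**Theorem 4.6. (Parametric Consistency)** Suppose that Assumptions 3.1 and 4.1 hold and that $\Xi$ is bounded.

*(a)* If all $\beta_j\ge0$, then the problems $\mathbf{CP}_N$ are parametrically consistent with $\mathbf{CP}$, with modulus
$$\varepsilon_{N,d}=\min\{(d+1)/N,\;N^{-1/2}\}.$$
Definition 2.2*(a)* holds even when $z\mapsto x^{\gamma(z)}$ is replaced by any continuous family of relaxed trajectories.

*(b)* If some $\beta_j<0$, then parametric consistency fails, for every modulus, for the system $\dot x=u$ with $U=[-1,1]$ and $\Xi=\{0\}$.

*Proof.* *(a)* Given a family of relaxed trajectories on $P$ and a map $\bar\gamma$ on $Q$, Lemma 4.4 provides a map $\gamma_1:P\to\bar{\mathbf H}_N$ that tracks the family to within $\kappa\varepsilon_{N,d}$. On $Q$, the trajectories of $\gamma_1$ and $\bar\gamma$ differ by at most $\rho_Q+\kappa\varepsilon_{N,d}$. Since $\Delta\le\varepsilon_{N,d}$, Lemma 4.5 gives (2.2). For Definition 2.2*(b)*, argue in the same way with $Z=\mathbf H$ and $\gamma_1=\iota\circ\bar\gamma$, using Lemma 4.2*(ii)*.

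*(b)* The samples $u_k^j=\operatorname{sgn}\beta_j$ give $\bar x_N=\sum_j|\beta_j|>1$ for every $N$, whereas $x^\eta(1)\le1$ on $\mathbf H$. So Definition 2.2*(b)* fails when $P$ is a point. □

Since $\varepsilon_{N,d+1}\le2\varepsilon_{N,d}$, Theorem 2.3 now gives the following result. It requires no constraint qualification.

**Corollary 4.7.** Under the hypotheses of Theorem 4.6*(a)*, there is a $\kappa$ such that, for all $N\ge N_0$ and all finite $d$, the sublevel sets of $\mathbf{CP}$ and $\mathbf{CP}_N$ are $\kappa\varepsilon_{N,d}$-interleaved in degree $d$. □

For example, suppose that the nonempty sublevel sets of $\mathbf{CP}$ are path connected. Then any two points of $S_N(c)$ can be joined by a path in $S_N(c+\kappa/N)$. Because Theorem 4.6 controls whole trajectories, the corollary also holds for state constraints $\max_tg(t,x(t))\le0$ with $g$ Lipschitz continuous.

## 5. OPTIMALITY FUNCTIONS FOR THE APPROXIMATING PROBLEMS

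A *control representation* is a set of linearly independent functions $\phi_1,\dots,\phi_r\in L_\infty[0,1]$ with $\sum_j\phi_j=1$. It defines the embedding
$$\Lambda_N(\xi,\bar u)\triangleq(\xi,u),\qquad u(t)=\sum_ju_k^j\,\phi_j(Nt-k)\quad\text{for } t\in[t_k,t_{k+1}).$$
Lagrange polynomials give representation **R1** of [17], and indicator functions give **R2**. Let $\|\bar\eta\|_N\triangleq\|\Lambda_N\bar\eta\|$. The Gram matrix of the $\phi_j$ is positive definite, so
$$\kappa^{-1}\|\bar\eta\|_N^2\le\|\xi\|^2+\Delta\sum_{k,j}\|u_k^j\|^2\le\kappa\|\bar\eta\|_N^2.\tag{5.1}$$
Define $\omega_N^\nu$ as in (3.5), and let
$$\theta_N(\bar\eta)\triangleq\min_{\bar\eta'\in\bar{\mathbf H}_N}\Big[\max_{\nu\in\mathbf q}\{\omega_N^\nu(\bar\eta)+Df_N^\nu(\bar\eta;\bar\eta'-\bar\eta)\}+\tfrac12\|\bar\eta'-\bar\eta\|_N^2\Big].\tag{5.2}$$
By strong convexity, the minimizer $\bar\eta^+$ is unique. Both $\bar\eta^+$ and $\theta_N(\bar\eta)\le0$ are continuous in $\bar\eta$. For feasible $\bar\eta$, let
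$$\Psi_N(\bar\eta',\bar\eta)\triangleq\max\{\psi_{o,N}(\bar\eta')-\psi_{o,N}(\bar\eta),\ \psi_{c,N}(\bar\eta')\}=\max_{\nu\in\mathbf q}\{\omega_N^\nu(\bar\eta)+f_N^\nu(\bar\eta')-f_N^\nu(\bar\eta)\}.$$
Since $\omega_N^\nu\le\lambda\omega_N^\nu$ for $\lambda\in[0,1]$, we have
$$\Psi_N(\bar\eta+\lambda(\bar\eta^+-\bar\eta),\,\bar\eta)\le\lambda\theta_N(\bar\eta)+o(\lambda),\tag{5.3}$$
uniformly on compact sets of feasible points. In particular, $\theta_N$ is an optimality function for $\mathbf{CP}_N$.

**Consistency of the Approximations.** We first remove the restrictions on the RK method from [17, Cor. 5.10].

**Theorem 5.1. (Consistency)** Suppose that Assumptions 3.1, 3.2 and 4.1 hold. Then, for every control representation and for weights of any sign, the pairs $(\mathbf{CP}_N,\theta_N)$ are consistent approximations to $(\mathbf{CP},\theta)$. The set $\Xi$ need not be bounded.

*Proof.* For $\eta=(\xi,u)\in\mathcal H$, let $\pi_N\eta$ have initial state $\xi$, and let all its samples on step $k$ equal the mean of $u$ over that step. Then $\Lambda_N\pi_N\eta\to\eta$.

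Suppose that $\bar\eta_N\in\bar{\mathbf H}_N$ and $\Lambda_N\bar\eta_N\to\eta$ along a subsequence. Then $\|\bar\eta_N-\pi_N\eta\|_N\to0$. By (5.1), the step functions formed from the first samples of $\bar\eta_N$ converge to $u$ in $L_2$. They take values in $U$, and $\Xi$ is closed, so $\eta\in\mathbf H$.

Let $\hat\eta$ attain the minimum in (3.6). By (5.1) and Lemma 4.2*(i),(iii)*, the difference between the RK solutions of the extended system for the data $(\bar\eta_N,\pi_N\hat\eta)$ and $(\pi_N\eta,\pi_N\hat\eta)$ tends to zero. The samples of the second pair are equal within each step. By Lemma 4.2*(ii),(iii)*, its RK solution is within $\kappa\Delta$ of the exact solution for $(\Lambda_N\pi_N\eta,\Lambda_N\pi_N\hat\eta)$. The latter converges to the exact solution for $(\eta,\hat\eta)$. Hence
$$f_N^\nu(\bar\eta_N)\to f^\nu(\eta),\qquad Df_N^\nu(\bar\eta_N;\pi_N\hat\eta-\bar\eta_N)\to Df^\nu(\eta;\hat\eta-\eta).\tag{5.4}$$
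Also, $\|\pi_N\hat\eta-\bar\eta_N\|_N\to\|\hat\eta-\eta\|$. Taking $\bar\eta'=\pi_N\hat\eta$ in (5.2) gives $\limsup\theta_N(\bar\eta_N)\le\theta(\eta)$. Together with (5.4), this proves Definition 2.1*(b)*.

If $\psi_c(\eta)<0$, then (5.4) shows that $\bar\eta_N=\pi_N\eta$ satisfies Definition 2.1*(a)*. Assumption 3.2 and a diagonal argument extend this to every feasible $\eta$. □

**Remark 5.2.** In [17, Remark 4.11] it is inferred from numerical evidence that a negative weight precludes epiconvergence. Theorem 5.1 shows that it does not. Such methods can indeed diverge [10], but Definition 2.1 examines only sequences that converge in norm. Definition 2.2 does detect the failure, by Theorem 4.6*(b)*.

For nonnegative weights, the optimality functions can be compared without assuming that any sequence converges.

**Proposition 5.3.** Under the hypotheses of Theorem 4.6*(a)*,
$$\theta(\iota\bar\eta)\ge\kappa\,[\theta_N(\bar\eta)-\Delta]\qquad\text{for all }\bar\eta\in\bar{\mathbf H}_N.$$

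*Proof.* Let $\eta=\iota\bar\eta$, and let $\hat\eta=(\hat\xi,\hat u)$ attain the minimum in (3.6). Let $\bar\eta'$ consist of $\hat\xi$, the means of $\hat u$ over the slots, and the zero weight samples of $\bar\eta$. Averaging is an orthogonal projection that fixes $\eta$. So (5.1) gives a constant $C\ge1$, independent of $N$, with
$$\|\bar\eta'-\bar\eta\|_N^2\le C\|\iota\bar\eta'-\eta\|^2\le C\|\hat\eta-\eta\|^2.$$
By (3.4b), $\nabla_uf^\nu(\eta)$ is Lipschitz continuous on each slot, with a uniform constant. Hence $|\langle\nabla f^\nu(\eta),\hat\eta-\iota\bar\eta'\rangle|\le\kappa\Delta$. With Lemma 4.2*(ii),(iii)*, this gives
$$\omega_N^\nu(\bar\eta)+Df_N^\nu(\bar\eta;\bar\eta'-\bar\eta)\le\omega^\nu(\eta)+Df^\nu(\eta;\hat\eta-\eta)+\kappa\Delta.$$
Inserting $\bar\eta+(\bar\eta'-\bar\eta)/C$ in (5.2) and using $\omega_N^\nu\le\omega_N^\nu/C$, we obtain $C\theta_N(\bar\eta)\le\theta(\eta)+\kappa\Delta$. □

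**Existence of Discrete Stationary Points.** Consistency passes information from the stationary points of $\mathbf{CP}_N$ to $\mathbf{CP}$. The next theorem goes in the opposite direction. It does not require the min-max value of $\mathbf{CP}$ to be attained.

**Theorem 5.4.** Suppose that the hypotheses of Theorem 4.6*(a)* hold, and let $v$ be given by (2.3), with $\dim P\le d\le\infty$. Suppose that $v$ is finite and continuous at $0$, and that $v(0)>\psi_o(\gamma_0(z))$ for all $z\in Q$. Then, for all large $N$, $\mathbf{CP}_N$ has a feasible point $\bar\eta_N$ such that
$$\theta_N(\bar\eta_N)=0,\qquad\theta(\iota\bar\eta_N)\ge-\kappa/N,\qquad\psi_{o,N}(\bar\eta_N)\to v(0).$$
If $v(\tau)-v(0)=O(|\tau|)$, and in particular if there are no endpoint constraints, then $\psi_{o,N}(\bar\eta_N)-v(0)=O(\varepsilon_{N,d})$.

*Proof.* By Theorem 2.3*(b)*, $v_N\to v(0)$, with the stated rate under the additional hypothesis. For large $N$, therefore, $v_N$ is finite and exceeds the values of $\psi_{o,N}\circ\bar\gamma_0$. Fix such an $N$. In view of Proposition 5.3, it suffices to find a feasible stationary point with value $v_N$. We adapt the deformation argument of [1].

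Suppose that there is none. By compactness, there is a $\delta>0$ such that $\psi_{o,N}\circ\bar\gamma_0<v_N-2\delta$, and such that $\theta_N\le-\delta$ at all feasible points with $|\psi_{o,N}-v_N|\le2\delta$. There is then a $\lambda_0\in(0,1]$ such that, at these points, the left side of (5.3) is at most $-\lambda\delta/2$ for all $\lambda\in[0,\lambda_0]$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[v_N-\delta,v_N+\delta]$, and equal to 0 outside $(v_N-2\delta,v_N+2\delta)$. The continuous map
$$\bar\eta\mapsto\bar\eta+\lambda_0\,\chi(\psi_{o,N}(\bar\eta))\,(\bar\eta^+-\bar\eta)$$
preserves feasibility, does not increase $\psi_{o,N}$ on the feasible set, and fixes $\bar\gamma_0(Q)$. Apply it to an admissible family whose maximum is at most $v_N+\lambda_0\delta/4$. The result is an admissible family whose maximum is at most $v_N-\lambda_0\delta/4$. This contradicts the definition of $v_N$. □

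Since $v$ is monotone, it is differentiable at almost every constraint level at which it is finite. At each such level, both regularity hypotheses on $v$ are satisfied.

**Depth of Discrete Local Minimizers.** Define the *depth* of a feasible $\bar\eta\in\bar{\mathbf H}_N$ by
$$D_N(\bar\eta)\triangleq\inf\Big\{\max_{\lambda\in[0,1]}\Psi_N(\bar\gamma(\lambda),\bar\eta)\ \Big|\ \bar\gamma\in C([0,1],\bar{\mathbf H}_N),\ \bar\gamma(0)=\bar\eta,\ \Psi_N(\bar\gamma(1),\bar\eta)<0\Big\}.$$
This is the rise in cost, or the constraint violation, that must be accepted on the way to a strictly feasible point of lower cost.

**Theorem 5.5.** Under the hypotheses of Theorem 4.6*(a)*, there is a $\kappa$ such that every feasible point $\bar\eta$ of $\mathbf{CP}_N$, and in particular every local minimizer, satisfies
$$D_N(\bar\eta)\le\kappa/N\qquad\text{or}\qquad\Theta(\iota\bar\eta)\ge-\kappa/\sqrt N.$$

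*Proof.* Let $\eta=(\xi,u)=\iota\bar\eta$, and suppose that $\Theta(\eta)<-\delta<0$. Choose $\eta'\in\mathbf H$ with $\omega^\nu(\eta)+G^\nu(\eta,\eta')\le-\delta$ for all $\nu$. For $\lambda\in[0,1]$, let $x_\lambda\in\mathbf X$ solve
$$\dot x=(1-\lambda)h(x,u)+\lambda h(x,u'),\qquad x(0)=(1-\lambda)\xi+\lambda\xi'.$$
By Assumption 3.1, $x_\lambda=x^\eta+\lambda y+O(\lambda^2)$ uniformly, where
$$\dot y=h_x(x^\eta,u)y+h(x^\eta,u')-h(x^\eta,u),\qquad y(0)=\xi'-\xi.$$
The adjoint equation then gives
$$\zeta^\nu(x_\lambda(0),x_\lambda(1))\le f^\nu(\eta)+\lambda G^\nu(\eta,\eta')+\kappa_1\lambda^2.$$
We may take $\kappa_1\ge\sup_{\mathbf H}|\Theta|$, so that $\lambda_1\triangleq\delta/(2\kappa_1)\le1$. Since $\omega^\nu\le\lambda\omega^\nu$,
$$\omega^\nu(\eta)+\zeta^\nu(x_\lambda(0),x_\lambda(1))-f^\nu(\eta)\le-\lambda\delta/2,\qquad\lambda\in[0,\lambda_1].\tag{5.5}$$

Apply Theorem 4.6*(a)* to the family $x_\lambda$, with $P=[0,\lambda_1]$, $Q=\{0\}$ and $\bar\gamma(0)=\bar\eta$. By Lemma 4.2*(ii)*, $\rho_Q\le\kappa\Delta$. We obtain a path $\bar\gamma$ from $\bar\eta$ whose trajectories are within $\kappa\Delta$ of the $x_\lambda$. Moreover, $f_N^\nu(\bar\eta)$ and $\omega_N^\nu(\bar\eta)$ are within $\kappa\Delta$ of $f^\nu(\eta)$ and $\omega^\nu(\eta)$. So (5.5) gives
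$$\Psi_N(\bar\gamma(\lambda),\bar\eta)\le\kappa_2\Delta-\lambda\delta/2,$$
with $\kappa_2$ independent of $\delta$. For $\delta=(5\kappa_1\kappa_2\Delta)^{1/2}$, the right side is negative at $\lambda=\lambda_1$. Thus $\Theta(\eta)<-(5\kappa_1\kappa_2\Delta)^{1/2}$ implies $D_N(\bar\eta)\le\kappa_2\Delta$. □

## 6. SHARPNESS OF THE ESTIMATES

One smooth problem shows that raising the order of the RK method does not improve the modulus (4.4).

**Example.** Let $U=[-1,1]^2$, $\Xi=\{0\}$, and
$$\dot x_1=u_1,\qquad\dot x_2=2-u_1^2-u_2^2,\qquad\dot x_3=-\varphi(x_1)\,u_2,\tag{6.1}$$
where $\varphi$ is smooth, has compact support, and equals the identity on $[-1,1]$. Let $\psi_o=x_2(1)$ and $\psi_c=x_3(1)$. Assumption 3.1 holds.

**Proposition 6.1.** Discretize (6.1) by any method that satisfies Assumption 4.1 and has $\beta_*\triangleq\min_j\beta_j>0$. There is a $\kappa_0>0$, independent of $N$ and $d$, with the following properties.

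*(a)* For every $d\le\infty$, there are a compact metric space $P$ with $\dim P\le d$ and a continuous $\gamma:P\to\mathbf H$ such that $\rho_P(\gamma,\bar\gamma)\ge\kappa_0\,\varepsilon_{N,d}$ for every continuous $\bar\gamma:P\to\bar{\mathbf H}_N$.

*(b)* If the sublevel sets are $\alpha$-interleaved in degree $d$, then $\alpha\ge\kappa_0\min\{(d+1)/N,\,(d+1)^{-2}\}$.

*Proof.* Suppose first that $1\le d<\infty$. We begin with a sphere of bang-bang controls that is familiar from the theory of widths [13]. Let
$$P=\Big\{z=(z_0,\dots,z_d)\ \Big|\ \sum_i|z_i|=1\Big\}.$$
Divide $[0,1]$ into consecutive intervals of lengths $|z_0|,\dots,|z_d|$. Define $\gamma(z)$ by $u_1=\operatorname{sgn}z_i$ on the $i$-th interval and $u_2=\operatorname{sgn}x_1$. Since $x_1$ has only finitely many zeros, $\gamma$ is continuous into $L_2$. Clearly $\psi_o\circ\gamma=0$. By the Cauchy-Schwarz inequality,
$$-\psi_c(\gamma(z))=\int_0^1|x_1|\,dt\ge\frac{z_0^2}2+\sum_{i=1}^d\frac{z_i^2}4\ge A_d\triangleq\frac1{4d+2}.\tag{6.2}$$

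Let $\tau_i=2i/(2d+3)$ and $\Pi x\triangleq(x_1(\tau_1),\dots,x_1(\tau_{d+1}))$. If $\Pi x^\eta=0$, then $|x_1^\eta(t)|$ is at most the distance from $t$ to $\{\tau_0,\dots,\tau_{d+1}\}$. The integral of this distance is $A_{d+1}$. Thus
$$\psi_c(\eta)<-A_{d+1}\quad\Longrightarrow\quad\Pi x^\eta\ne0.\tag{6.3}$$
The first control of $\gamma(z)$ has at most $d$ switches, so it is constant on one of the $d+1$ intervals $(\tau_{i-1},\tau_i)$. Therefore
$$\|\Pi x^{\gamma(z)}\|_\infty\ge1/(2d+3).\tag{6.4}$$
The map $z\mapsto\Pi x^{\gamma(z)}$ from $P$ to $\mathbb R^{d+1}\setminus\{0\}$ is odd. By Borsuk's theorem [11, Prop. 2B.6] it has odd degree, so it is nonzero on $\mathrm H_d$.

We now turn to the discrete problem. Here $\bar{\mathbf H}_N$ is a cube, and $\psi_{o,N}$ is the sum of the terms $\Delta\beta_j(1-w^2)$ over its coordinates $w$. Let $Z$ be the union of its faces of dimension $d-1$. Every relatively open subset of $Z$ is a polyhedron of dimension less than $d$, so its $\mathrm H_d$ vanishes.

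Let $T$ replace each coordinate $w$ by $\max\{-1,\min\{1,2w\}\}$. This moves $w$ away from zero by at most $1-w^2$. Suppose that
$$\psi_{o,N}(\bar\eta)\le\alpha<3\beta_*d/(4N).\tag{6.5}$$
Then fewer than $d$ coordinates satisfy $|w|<1/2$, so $T\bar\eta\in Z$. Along the segment from $\bar\eta$ to $T\bar\eta$, the function $\psi_{o,N}$ does not increase, and the first state component changes by at most $\alpha$. By Lemma 4.2*(i)*, $\psi_{c,N}$ changes by at most $\kappa_3\alpha$, for some constant $\kappa_3$.

*(a)* Suppose that $\alpha=\rho_P(\gamma,\bar\gamma)$ is less than both $3\beta_*d/(4N)$ and $1/(4d+6)$. Then every $\bar\gamma(z)$ satisfies (6.5), and
$$\|\Pi\bar x^{T\bar\gamma(z)}-\Pi x^{\gamma(z)}\|_\infty\le2\alpha<1/(2d+3).$$
By (6.4), these two maps of $z$ are linearly homotopic in $\mathbb R^{d+1}\setminus\{0\}$. The first factors through the open subset of $Z$ on which $\Pi\bar x\ne0$, so it is zero on $\mathrm H_d$. The second is not. This contradiction shows that
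$$\rho_P(\gamma,\bar\gamma)\ge\min\{3\beta_*d/(4N),\ 1/(4d+6)\}.$$
Using the sphere of dimension $\min\{d,\lfloor\sqrt N\rfloor\}$ proves *(a)* for $1\le d\le\infty$. For $d=0$, take a single control whose first component switches from $1$ to $-1$ at $\Delta/2$. Every discrete trajectory is linear on $[0,\Delta]$, so the error is at least $\Delta/3$.

*(b)* Let $d\ge1$ and $c=(0,-A_d)$. An interleaving persists when $\alpha$ is increased, so it suffices to treat $0<\alpha<3\beta_*d/(4N)$. The inclusion
$$S_N(c+\alpha)\subset S_N(c+(2+\kappa_3)\alpha)$$
is homotopic to $T$. The map $T$ takes values in the open subset of $Z$ on which both inequalities defining the larger set are strict. So this inclusion is zero on $\mathrm H_d$. By the interleaving, so is the inclusion $S(c)\subset S(c+(3+\kappa_3)\alpha)$.

By (6.2), $\gamma(P)\subset S(c)$, and $z\mapsto\Pi x^{\gamma(z)}$ is nonzero on $\mathrm H_d$. Hence $\Pi x^\eta$ must vanish somewhere on $S(c+(3+\kappa_3)\alpha)$. By (6.3),
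$$(3+\kappa_3)\alpha\ge A_d-A_{d+1}=\frac1{(2d+1)(2d+3)}.$$

Finally, let $d=0$ and $c=(0,c_2)$, with $c_2$ so large that the second inequality always holds. The set $S(c+\alpha)$ is path connected, since the path (4.6) towards $u'\equiv(1,1)$ does not increase $\psi_o$. The map $\mathrm H_0(S_N(c))\to\mathrm H_0(S_N(c+2\alpha))$ therefore has rank at most one. Now $S_N(c)$ consists of the vertices of the cube, and a path between two vertices passes through a point with a zero coordinate. Thus $2\alpha\ge\beta_*/N$. □

**Remark 6.2.** The first alternative in Theorem 5.5 does occur. Minimize $x_1(1)+x_2(1)$ for the system (6.1), without endpoint constraints, using a method as in Proposition 6.1. The control $u\equiv(1,1)$ is a strict local minimizer of every $\mathbf{CP}_N$. It is a zero of $\theta$, in agreement with Theorem 5.1, but it violates the Maximum Principle. To lower the cost, some sample of $u_1$ must cross the maximum of $1+w-w^2$ at $w=1/2$. The depth is therefore exactly $\beta_*/(4N)$.

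## 7. CONCLUSION

Under the smoothness and Slater assumptions of [17], every RK method of order at least one gives consistent approximations in the classical sense. The signs of the weights matter for a stronger property. For bounded sets of initial states, the methods with nonnegative weights are exactly those that always approximate continuous families of controls uniformly. The error grows linearly with the dimension of the family until it reaches $N^{-1/2}$, and for positive weights both regimes are unavoidable. This estimate controls the homology of the discrete sublevel sets, the discrete min-max values, and the depth of local minimizers that are far from satisfying the Maximum Principle.

Two questions remain open. First, for smooth endpoint functions, Proposition 6.1*(b)* shows that the shift in Corollary 4.7 is optimal in degrees $d\le N^{1/3}$. For the best shift valid in all degrees at once, it leaves a gap between $N^{-2/3}$ and $N^{-1/2}$. Second, Theorem 5.4 gives convergence of stationary values, and we have not shown that the corresponding controls converge.

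## APPENDIX

**Proof of Lemma 4.2.** By Assumption 4.1, the stage equations in (4.1) define a contraction with constant $1/2$ in the norm $\max_i\|K_{k,i}\|$. This gives existence and uniqueness, and the implicit function theorem gives differentiability. The contraction property also gives $\|K_{k,i}\|\le\kappa(1+\|\bar x_k\|)$. By the discrete Gronwall inequality, the states and stages are bounded uniformly in $N$.

*(i)* For two sets of data, the contraction property gives
$$\max_i\|K_{k,i}-K'_{k,i}\|\le2L\Big(\|\bar x_k-\bar x'_k\|+\sum_j\|u_k^j-u_k'^{\,j}\|\Big).$$
Insert this in (4.1) and apply the discrete Gronwall inequality.

*(ii)* Since the stages are bounded, $K_{k,i}=h(\bar x_k,u_k^{j(i)})+O(\Delta)$. Hence
$$\bar x_{k+1}=\bar x_k+\Delta\sum_j\beta_jh(\bar x_k,u_k^j)+O(\Delta^2).$$
The exact solution $x$ is Lipschitz continuous, with a uniform constant. So (4.2), with $g=h(x(t_k),\cdot)$, gives
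$$x(t_{k+1})=x(t_k)+\Delta\sum_j\beta_jh(x(t_k),u_k^j)+O(\Delta^2).$$
The errors $e_k=\|\bar x_k-x(t_k)\|$ thus satisfy $e_0=0$ and $e_{k+1}\le(1+\kappa\Delta)e_k+\kappa\Delta^2$, so $e_k\le\kappa\Delta$. Interpolation adds $O(\Delta)$.

*(iii)* Differentiating (4.1) in the direction $\bar\eta'-\bar\eta$ produces exactly the RK equations for (3.3). Once the $x$-stages are known, the equations for the $y$-stages are linear. They define a contraction with constant $1/2$, because $\|h_x\|\le L$. The right side of (3.3) is bounded by $\kappa(1+\|y\|)$. So the exact solutions, RK solutions and stage arguments of the extended system stay in a bounded set that does not depend on $N$. On this set the extended right side is Lipschitz continuous. The proofs of *(i)* and *(ii)* now apply, first to $x$ and then to $y$. □
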